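# The Round Complexity of Distributed Stochastic Nonconvex Optimization on Every Directed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

You and Pu proved that tree-routed gradient tracking reaches the rate of centralized mini-batch SGD after $O(nD^2)$ iterations on an undirected graph with $n$ agents and diameter $D$. Their network dependence is optimal for the worst graph of that size and diameter. We determine the optimal complexity of each individual network. For every strongly connected directed network with integer link latencies, every noise level $\sigma\ge0$ and every oracle budget $B$, finding an $\varepsilon$-stationary point takes
$$\Theta\Big(D+\big[R_{\mathcal G}(\sigma^2/(B\varepsilon^2))+\Lambda_{\mathcal G}\big]\,\Delta L/\varepsilon^2\Big)$$
rounds once $\Delta L/\varepsilon^2$ exceeds a constant. The averaging radius $R_{\mathcal G}$ and the multiscale depth $\Lambda_{\mathcal G}$ are defined from distances alone. All hidden constants are universal, and the lower bound holds for arbitrary randomized algorithms. We also identify the optimal transient time of every network and attain it with a single-loop routing method whose rate has no heterogeneity term. On an explicit family of trees, this transient time is $\Theta(n\log\log n)$, whereas the diameter bound gives $O(n^2)$.

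## 1 Introduction

A group of $n$ agents, linked by a network $\mathcal G$, wants to find a nearly stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^p. \tag{1}$$
Each $f_i$ is $L$-smooth and may be nonconvex. Only agent $i$ can sample its gradient, and the samples have variance at most $\sigma^2$. The initial gap of $f$ is at most $\Delta$.

For undirected graphs, the main theorem of You and Pu [1] shows that Tree-Routed Gradient Tracking (Tree-RGT) satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\lesssim\sqrt{\frac{(\Delta L+H_0)\sigma^2}{nT}}+\frac{D(\Delta L+H_0)}{T}. \tag{2}$$
Here $D$ is the diameter and $H_0=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$. The dependence on $n$ and $D$ matches the lower bound of Lu and De Sa [2].

As [1] stresses, that lower bound is witnessed by one graph for each pair $(n,D)$. Other graphs can be much easier, for two reasons. A small group of remote agents carries only a small share of the curvature of $f$, so the others need not wait for it at every step. Also, local averages can approximate the global average long before a message has crossed the network. We therefore ask:

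> *How many rounds does problem (1) require on a given network at a given noise level, and which method attains that number?*

Our answer has three parts. We define one invariant for each of the two effects. We prove that both invariants are obstacles for every algorithm. We then construct a method that pays only for their sum.

### 1.1 Related Work

**Optimality over network classes.** Lower bounds that split a hard function between distant agents were developed in [2–5]. They concern the worst network with a given diameter or spectral gap. Tyurin and Richtárik [6] give a tight diameter-based bound on each network when only the average $f$ is assumed smooth. We follow [1] in assuming that each $f_i$ is smooth, which changes the answer. Tyurin [7] treats bandwidth constraints up to logarithmic factors. Optimality on each topology is known as universal optimality in distributed computing [8].

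**Routing and delay compensation.** Pipelined tree routing is due to [1, 9, 10], and propagating gradient differences is the idea of gradient tracking [11]. Average delays replace maximal delays in the analysis of asynchronous SGD in [12]. Our estimator combines two known devices: evaluating gradients at extrapolated iterates, as in [13], and feeding past errors back, as in [14]. Our contribution here is the sharp bound on its error across many delay scales. The proof uses square functions and almost orthogonality, which are classical tools [15].

**Geometry and hard instances.** Measuring a space by distances to large sets is inspired by Gromov's observable diameter [16]. Approximation of the averaging projection by local operators is studied in [17, 18]. The factorization in Lemma 2.4 is the standard Grothendieck factorization [19]. From [20, 21] we take flat gates, hidden random directions and radial squashing. Clock coordinates also appear in recent hard instances for other oracle models [22].

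### 1.2 Main Contributions

- **Exact order on every network.** Theorem 3.1 determines the minimax round complexity up to universal constants. It covers directed links, unequal latencies, all noise levels and all randomized algorithms.
- **A stronger single-loop guarantee.** Theorem 4.1 removes $H_0$ from (2) and replaces $D$ by an invariant $K_{\mathcal G}$, after a one-time start-up of $D$ rounds. On undirected graphs, $K_{\mathcal G}$ is at most a constant times the average depth of any routing tree.
- **The optimal transient time.** Corollary 3.3 shows that the resulting transient time $nK_{\mathcal G}^2$ cannot be improved on any network.

| Method | Networks | Coefficient of $\Delta L/\varepsilon^2$ | Sense of optimality |
|---|---|---|---|
| DeFacto [2] | undirected | $s/n+D$ | worst graph given $n,D$ |
| MG-DSGD [5] | undirected | $s/n+\sqrt{\tau_W}$, up to logarithms | worst matrix given its gap |
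| Tree-RGT [1] | undirected | $(s/n+D)(1+H_0/(\Delta L))$ | worst graph given $n,D$ |
| **Algorithm 1** | directed | $s/n+K_{\mathcal G}$ | transient time on every network |
| **Algorithm 2** | directed | $R_{\mathcal G}(s)+\Lambda_{\mathcal G}$ | every network and every $s$ |

*Table 1. Round complexities, with $s=\sigma^2/(B\varepsilon^2)$ and inverse spectral gap $\tau_W$. Additive $O(D)$ terms are omitted.*

### 1.3 Notation and Assumptions

**Basic notation.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless problem parameters are declared fixed. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a finite set $C$, the $C\times C$ matrix $J_C$ has all entries $1/|C|$. We write $J=J_{[n]}$.

**Networks.** A network $\mathcal G$ is a strongly connected digraph on $[n]$, $n\ge2$, with a positive integer latency on each arc. Let $d(i,j)$ be the shortest travel time from $i$ to $j$, and let $D=\max_{i,j}d(i,j)$. Distances to and from a set are minima over that set. The setting of [1] has symmetric arcs and unit latencies.

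**Assumption 1.1.** Each $\nabla f_i$ is $L$-Lipschitz. All agents start at $0$, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** A call by agent $i$ at $x$ returns $g_i(x)$, with $\mathbb Eg_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$. Different calls use independent samples.

### 1.4 Organization of the Paper

Section 2 defines the invariants and Section 3 states the minimax theorem. Section 4 gives the algorithms, Section 5 gives the estimates behind them, and Section 6 concludes. Proofs are in the appendices.

## 2 Two Intrinsic Measures of Network Dependence

### 2.1 Multiscale Depth

For $h:[n]\to\mathbb Z_{\ge0}$ and $k\ge0$, define the layers, their masses and their weights by
$$A_k=\{i:2^k\le h_i<2^{k+1}\},\qquad \mu_k=|A_k|/n,\qquad \omega_k=2^k\mu_k.$$
A *window* is a finite nonempty interval $I$ of nonnegative integers. Its *strength* is $\omega(I)=(\sum_{k\in I}\omega_k^2)^{1/2}$. A finite family $\mathcal I$ of disjoint windows is *full* if $\sum_{I\in\mathcal I}4^{1-|I|}\ge1$.

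**Definition 2.1.** With $h^{\mathcal S}_i=d(\mathcal S,i)+d(i,\mathcal S)$, set
$$\Lambda(h)=\max_{\mathcal I\text{ full}}\ \min_{I\in\mathcal I}\omega(I),\qquad \Lambda_{\mathcal G}=\max_{|\mathcal S|\ge n/8}\Lambda(h^{\mathcal S}).$$

If at most $q\ge1$ layers are nonempty, then
$$\max_k\omega_k\le\Lambda(h)\le\min\Big\{\frac1n\sum_ih_i,\ \sqrt{1+\log_4q}\,\max_k\omega_k\Big\}. \tag{3}$$
Indeed, a single window of length one is full, and $\omega(I)\le\sum_k\omega_k$. A full family of positive strengths has at most $q$ members, so one of them has length at most $1+\log_4q$.

Let $r_{\mathcal G}$ be the least integer $r\ge1$ for which some agent $o$ has $d(o,i)+d(i,o)\le r$ for at least $n/8$ agents $i$. Call such an $o$ a *center*, and put
$$K_{\mathcal G}=r_{\mathcal G}+\Lambda_{\mathcal G}.$$

### 2.2 Averaging Radius

A matrix indexed by agents is *$r$-local* if its $(i,j)$ entry vanishes whenever $d(j,i)>r$.

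**Definition 2.2.** For $s\ge0$, let $R_{\mathcal G}(s)$ be the least integer $r\ge1$ for which there are a set $C$ of at least $n/2$ agents and an $r$-local matrix $W\in\mathbb R^{C\times C}$ with
$$\|W-J_C\|_2\le\tfrac1{16},\qquad s\|W\|_F^2\le nr.$$

The matrix need not be symmetric, nonnegative or stochastic. The first condition limits its bias, and the second limits the noise it passes on. Since $\|W\|_F\ge15/16$ and $J$ is $D$-local,
$$s/(2n)\le R_{\mathcal G}(s)\le\max\{D,\lceil s/n\rceil\}. \tag{4}$$

At this radius, averaging can be made accurate and extended to all agents.

**Lemma 2.3 (Local averaging operators).** Let $r=R_{\mathcal G}(s)$. There are a set $\mathcal S$ with $|\mathcal S|\ge n/8$ and $n\times n$ matrices $P_l$, $l\ge1$, such that
$$\|P_l-J\|_2\lesssim4^{-l},\qquad s\|P_l-J\|_F^2\lesssim16^{-l}nr,$$
and $(P_l)_{ij}=0$ unless $d(j,i)\le d(j,\mathcal S)+lr+d(\mathcal S,i)$.

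*Proof.* See Appendix A.1.

Below this radius, there is a signal that is visible in the global average but hard to see locally.

**Lemma 2.4 (Dual certificate).** If $1\le r<R_{\mathcal G}(s)$ is an integer, there are vectors $u_j,v_i\in\mathbb R^{2n}$ of norm at most one such that
$$\frac1{n^2}\sum_{i,j}\langle v_i,u_j\rangle\ge\frac1{256},\qquad \sum_{j:\,d(j,i)\le r}\langle v_i,u_j\rangle^2\le\frac{1024\,s}{r}\quad\text{for every }i.$$

*Proof.* See Appendix A.2.

### 2.3 Comparison with Depth and Spectral Gap

**Proposition 2.5.** Consider undirected graphs with unit latencies.

1. If $D_{\rm avg}$ is the average distance from any fixed root, then $K_{\mathcal G}\lesssim D_{\rm avg}$ and $R_{\mathcal G}(s)\lesssim D_{\rm avg}+s/n$.
2. If $W$ is a symmetric doubly stochastic $1$-local matrix with $\tau_W=(1-\|W-J\|_2)^{-1}<\infty$, then $\Lambda_{\mathcal G}\lesssim\sqrt{\tau_W}$ and $R_{\mathcal G}(s)\lesssim\sqrt{\tau_W}\log(2+s)+s/n$.
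3. There are arbitrarily large rooted trees with $D\asymp\sqrt n$, $D_{\rm avg}\asymp\log n$ and $K_{\mathcal G}\asymp\Lambda_{\mathcal G}\asymp\sqrt{\log\log n}$.

*Proof.* See Appendix A.3.

For example, a ring has $\Lambda_{\mathcal G}\asymp n$, as seen by taking $\mathcal S$ to be half of the ring. A bounded-degree expander has $R_{\mathcal G}(0)+\Lambda_{\mathcal G}\asymp1$ but $K_{\mathcal G}\asymp\log n$.

## 3 Optimality on a Fixed Network

An algorithm knows $\mathcal G$ and the problem parameters, and it may use shared randomness. In each round, every agent makes at most $B$ oracle calls, possibly adaptively, and sends arbitrary messages. Information obtained by $j$ in round $t'$ can be used by $i$ from round $t'+d(j,i)$ onward. As in [1], we count rounds and do not charge for message size. We impose no zero-respecting or linear-span condition.

Let $\mathsf T_\varepsilon(\mathcal G,B)$ be the least $T$ for which some algorithm, after $T$ rounds, gives every agent a point $\hat x_i$ with $\mathbb E\|\nabla f(\hat x_i)\|\le\varepsilon$. This must hold in every dimension and for every instance satisfying Assumptions 1.1 and 1.2. Requiring only one output, formed from all local states, changes the complexity by at most $O(D)$.

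**Theorem 3.1 (Main theorem).** There is a universal constant $C_0$ such that, for every network $\mathcal G$, all $\sigma\ge0$ and $B\ge1$, and all $\Delta L\ge C_0\varepsilon^2$,
$$\mathsf T_\varepsilon(\mathcal G,B)\asymp D+\big(R_{\mathcal G}(s)+\Lambda_{\mathcal G}\big)\frac{\Delta L}{\varepsilon^2},\qquad s=\frac{\sigma^2}{B\varepsilon^2}.$$

The upper bound is Theorem 4.2. Its algorithm is zero-respecting, so the formula also holds within that class. The lower bound follows by combining the next three inequalities.

**Theorem 3.2 (Three obstructions).** Under the same hypotheses,
$$\text{(a) }\ \mathsf T_\varepsilon\ge D,\qquad\text{(b) }\ \mathsf T_\varepsilon\gtrsim R_{\mathcal G}(s)\frac{\Delta L}{\varepsilon^2},\qquad\text{(c) }\ \mathsf T_\varepsilon+D\gtrsim\Lambda_{\mathcal G}\frac{\Delta L}{\varepsilon^2}.$$

*Proof.* See Appendices B.1–B.4.

Now take $B=1$ and $\sigma>0$. Let $T_c=\Delta L\sigma^2/(n\varepsilon^4)$ be the stochastic term in the complexity of centralized mini-batch SGD.

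**Corollary 3.3 (Optimal transient time).** Let $\Delta L\ge C_0\varepsilon^2$ and $A\ge1$. If $\mathsf T_\varepsilon(\mathcal G,1)\le AT_c$, then
$$T_c\gtrsim A^{-4}\,nK_{\mathcal G}^2\,\Delta L/\sigma^2.$$
Conversely, if $T_c\ge D+nK_{\mathcal G}^2\Delta L/\sigma^2$, then Algorithm 1 reaches accuracy $\varepsilon$ in $O(T_c)$ rounds.

*Proof.* See Appendix B.5.

With unit latencies we have $D<n$. For fixed $\Delta,L,\sigma$, the optimal transient time of every strongly connected digraph is therefore $\Theta(nK_{\mathcal G}^2)$.

## 4 Predictor–Corrector Gradient Tracking

### 4.1 The Gradient Estimator

All iterate sequences are zero for $t\le0$. Suppose agent $i$ must prepare its contribution to step $t$ while knowing a sequence $x$ only through step $t-d_i$. It predicts $\hat x_i^t=2x^{t-d_i}-x^{t-2d_i}$ and uses three fresh calls to form
$$G_i^t=g_i(\hat x_i^t)+g_i(x^{t-d_i})-g_i(\hat x_i^{t-d_i}). \tag{5}$$
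The last two terms repay the error of the most recent prediction that can be checked. Write $\bar G^t=\frac1n\sum_iG_i^t$.

### 4.2 A Single-Loop Method over Two Trees

**Algorithm 1.** Choose a center $o$, a shortest-path tree directed away from $o$, and one directed toward $o$. Set $d_i=d(o,i)+d(i,o)$. For $0\le t<T$:

1. In round $t-d(i,o)$, agent $i$ samples (5). It sends $Y_i^t=G_i^t+\sum_jY_j^t$ to its parent in the inward tree, where $j$ ranges over its children in that tree.
2. In round $t$, the center sends $x^t$ along the outward tree and sets $x^{t+1}=x^t-\gamma Y_o^t/n$.

Agents forward iterates as they arrive. The iterate $x^{t-d_i}$ and the children's sums reach $i$ by round $t-d(i,o)$, so the schedule is feasible and $Y_o^t=n\bar G^t$.

After at most $D$ start-up rounds, there is one update per round and one vector per tree arc per round. Agent $i$ stores $O(1+d_i)$ vectors. If $B<3$, spread each round over three.

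### 4.3 A Method without a Root

Waiting for one center can be wasteful when the noise is small. The second method lets each agent estimate the common trajectory locally.

**Algorithm 2.** Take $\mathcal S$ and $P_l$ from Lemma 2.3, and set
$$R=\lceil R_{\mathcal G}(s)+\Lambda_{\mathcal G}\rceil,\quad \ell_i=\lfloor d(\mathcal S,i)/R\rfloor,\quad \ell_i'=\lfloor d(i,\mathcal S)/R\rfloor,\quad d_i=\ell_i+\ell'_i.$$
Agent $i$ applies (5) to its own sequence $x_i$. Each of the three terms is averaged over $MRB$ calls, where $M\ge1$ is an integer.

1. All agents sample $G_i^0$ and learn $\bar G^0$ by flooding.
2. Divide the subsequent time into slots of $6MR$ rounds, numbered from $-\max_i\ell_i'$. For $1\le t<N$, agent $i$ samples $G_i^t$ in the first half of slot $t-\ell_i'$ and floods it. At the start of slot $t+\ell_i$, it computes
$$x_i^t=-\gamma t\,\bar G^0-\gamma\sum_{l=1}^{t-1}l\sum_j(P_l)_{ij}\big(G_j^{t-l}-G_j^{t-l-1}\big). \tag{6}$$
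3. After all messages have arrived, every agent outputs $x^{\hat t}$, where $x^t=-\gamma\sum_{0\le t'<t}\bar G^{t'}$ and $\hat t$ is uniform on $\{0,\dots,N-1\}$.

### 4.4 Convergence Guarantees

**Theorem 4.1.** For a small universal $c>0$, Algorithm 1 with $\gamma=\min\{c/(LK_{\mathcal G}),\sqrt{n\Delta/(L\sigma^2T)}\}$ satisfies, for all $T\ge1$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\lesssim\sqrt{\frac{\Delta L\sigma^2}{nT}}+\frac{K_{\mathcal G}\Delta L}{T}.$$

**Theorem 4.2.** Let $\Delta L\ge\varepsilon^2$. For suitable universal $c$ and $M$, Algorithm 2 with $\gamma=c/L$ and $N=\lceil4\Delta/(\gamma\varepsilon^2)\rceil$ gives $\mathbb E\|\nabla f(x^{\hat t})\|^2\le\varepsilon^2$. It uses
$$O\big(D+(R_{\mathcal G}(s)+\Lambda_{\mathcal G})\Delta L/\varepsilon^2\big)$$
rounds.

*Proofs.* See Appendix C.

## 5 Convergence Analysis

Let $(\mathsf Zx)^t=x^{t-1}$ and $\|a\|_N^2=\frac1N\sum_{t=0}^{N-1}\mathbb E\|a^t\|^2$. For a family indexed by agents, this squared norm also averages over the agents.

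Write $Q_i[x]^t$ for (5) with exact gradients, and let $Q=\frac1n\sum_iQ_i$. Each $Q_i$ commutes with $\mathsf Z$. The absolute coefficients in its three query points add up to $3+1+3$, so
$$\|Q_i[x]-Q_i[x']\|_N\le7L\|x-x'\|_N. \tag{7}$$

### 5.1 Prediction Error across Scales

The triangle inequality would bound the error of $Q$ by the average delay. We obtain more because prediction cancels slow motion of the iterates, while correction cancels slow variation of the errors. Errors from well-separated scales are then almost orthogonal.

**Lemma 5.1.** Let $h:[n]\to\mathbb Z_{\ge0}$, $\theta>0$ and $r\ge0$. If $0\le d_i\le\theta(h_i+r)$ for all $i$, then every iterate sequence satisfies
$$\|Q[x]-\nabla f(x)\|_N\lesssim L\theta\,(\Lambda(h)+r)\,\|(1-\mathsf Z)x\|_N.$$

*Proof.* See Appendix D.1.

### 5.2 Disagreement

Formula (6) applies inexact averaging only to differences of gradients. This is why no heterogeneity term appears.

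**Lemma 5.2.** If $\gamma L$ is below a universal constant, then in Algorithm 2,
$$L\,\|(x_i-x)_i\|_N\lesssim\gamma L\|\bar G\|_N+\varepsilon/\sqrt M.$$

*Proof.* See Appendix D.2.

## 6 Conclusion

With smooth local objectives, the diameter is a one-time cost. The cost per unit of progress is the sum of the averaging radius and the multiscale depth, and a single-loop routing method already has the optimal transient time.

The lower bounds use high-dimensional instances, and we have not optimized constants or run experiments. Algorithm 2 uses large messages and multi-round slots. We do not know whether its guarantee can be attained with a bounded number of vectors per link per round.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.3

Take $(C,W)$ from Definition 2.2. Write $W=ee^\top+Z$, where $e=\mathbf 1/\sqrt{|C|}$ and $\|Z\|_2\le1/16$.

By the Neumann series, $e^\top(\lambda I-Z)^{-1}e$ is at least $96/91$ at $\lambda=7/8$ and at most $16/17$ at $\lambda=9/8$. Choose an intermediate $\lambda$ at which it equals one. Then
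$$\psi=(\lambda I-Z)^{-1}e,\qquad \phi=(\lambda I-Z^\top)^{-1}e$$
are right and left eigenvectors of $W$ for $\lambda$, and $e^\top\psi=e^\top\phi=1$. We have $\|\psi\|\le16/13$ and $\psi-e=(I-ee^\top)Z\psi/\lambda$, so $\|\psi-e\|\le1/11$. The same holds for $\phi$.

Let $\Omega=\psi\phi^\top/(\phi^\top\psi)$. The subspace $\phi^\perp$ is invariant under $W$. On it,
$$\|Wa\|\le|\langle e-\phi,a\rangle|+\|Za\|\le\lambda\|a\|/4.$$
Hence $X_l=(W/\lambda)^l-\Omega=(W/\lambda)^l(I-\Omega)$ satisfies $\|X_l\|_2\lesssim4^{-l}$ for $l\ge0$. For $l\ge1$, the identity $X_l=X_{l-1}W/\lambda$ gives $\|X_l\|_F\lesssim4^{-l}\|W\|_F$.

Call $c\in C$ *good* if $\psi_c,\phi_c\ge1/(2\sqrt{|C|})$. At most $8|C|/121$ members of $C$ are not good, so at least $3n/8$ are good.

Give each good agent capacity eight. One choice at a time, every agent $i$ selects a good agent $\pi(i)$ minimizing $d(\pi(i),i)$ and a good agent $\pi'(i)$ minimizing $d(i,\pi'(i))$, among those with spare capacity. These $2n$ choices fill at most $n/4$ agents. The set $\mathcal S$ of unfilled good agents thus has size at least $n/8$. Its members were always available, so
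$$d(\pi(i),i)\le d(\mathcal S,i),\qquad d(i,\pi'(i))\le d(i,\mathcal S).$$

Define
$$(P_l)_{ij}=\frac{\phi^\top\psi}{n\,\psi_{\pi(i)}\phi_{\pi'(j)}}\,[(W/\lambda)^l]_{\pi(i)\pi'(j)}.$$
The support property follows from the triangle inequality. Replacing $(W/\lambda)^l$ by $\Omega$ in this formula gives $J$. Hence $P_l-J=AX_lA'^\top$, where $A$ and $A'$ have bounded entries, one nonzero entry per row and at most eight per column. Their spectral norms are $O(1)$, which gives both norm bounds. ∎

### A.2 Proof of Lemma 2.4

Let $\mathcal K$ consist of the matrices $(\langle v_i,u_j\rangle)$ with $\|u_j\|,\|v_i\|\le1$. These are the off-diagonal blocks of positive semidefinite $2n\times2n$ matrices with diagonal at most one, so $\mathcal K$ is compact and convex. Let $\mathcal W$ be the convex set of $r$-local $n\times n$ matrices with $s\|W\|_F^2\le nr/4$.

Suppose some $W\in\mathcal W$ has $\max_{K\in\mathcal K}\langle J-W,K\rangle\le n/128$. This semidefinite program is strictly feasible. Its dual gives $p_i,p_i'\ge0$ with $\sum_i(p_i+p_i')\le n/128$ and
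$$a^\top(J-W)b\le\sum_ip_ia_i^2+\sum_jp_j'b_j^2\qquad\text{for all }a,b.$$
The set $C=\{i:p_i+p_i'\le1/64\}$ has at least $n/2$ members, and $\|(J-W)_{CC}\|_2\le1/32$. Then $(n/|C|)W_{CC}$ satisfies Definition 2.2, contradicting $r<R_{\mathcal G}(s)$.

The minimax theorem therefore gives $K\in\mathcal K$ with
$$\frac1{n^2}\sum_{i,j}K_{ij}-\frac1n\sup_{W\in\mathcal W}\langle W,K\rangle\ge\frac1{128}.$$
The supremum lies in $[0,n]$. It follows that $\sum_{d(j,i)\le r}K_{ij}^2\le4ns/r$, including when $s=0$. At most $n/256$ rows contribute more than $1024s/r$ to this sum. Setting $v_i=0$ for those rows lowers the mean entry by at most $1/256$. ∎

### A.3 Proof of Proposition 2.5

*Part 1.* We have $D_{\rm avg}\ge1/2$, and at least half of the agents lie within $2D_{\rm avg}$ of the root. This bounds $r_{\mathcal G}$. Taking $W=J_C$ on those agents bounds $R_{\mathcal G}(s)$. Any $\mathcal S$ with $|\mathcal S|\ge n/8$ contains an agent within $8D_{\rm avg}$ of the root. The mean of $h^{\mathcal S}$ is therefore at most $18D_{\rm avg}$, and (3) applies.

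*Part 2.* The normalized Chebyshev polynomial of degree $l$ in $W$ is an $l$-local symmetric matrix $W_l$ with $W_l\mathbf 1=\mathbf 1$ and $\|W_l-J\|_2\le2e^{-l/\sqrt{\tau_W}}$. Thus $\|W_l\|_F^2\le1+4ne^{-2l/\sqrt{\tau_W}}$. Taking $l=\lceil\sqrt{\tau_W}\log(32+2s)\rceil$ bounds $R_{\mathcal G}(s)$.

For $Y=\{i:d(\mathcal S,i)>l\}$ we have $\mathbf 1_Y^\top W_l\mathbf 1_{\mathcal S}=0$. This forces $|Y|/n\le32e^{-2l/\sqrt{\tau_W}}$. Sum over $l$ and use (3).

*Part 3.* Take a path with $2^q$ vertices, rooted at one end. For each $0\le k\le q$, attach $4^q2^{-k}$ leaves so that they have depth $2^k$. Then $n\asymp4^q$, $D\asymp2^q$, $D_{\rm avg}\asymp q$ and $r_{\mathcal G}\le2$.

The fraction of agents deeper than $t$ is $O(1/t)$. Every admissible $\mathcal S$ therefore contains an agent of bounded depth, and all its weights $\omega_k$ are $O(1)$. By (3), $\Lambda_{\mathcal G}\lesssim\sqrt{\log q}$.

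When $\mathcal S$ consists of the root and its leaves, $\omega_k\gtrsim1$ on $q$ consecutive scales. For large $q$, cutting these into windows of length $\lfloor\frac12\log_4q\rfloor$ gives a full family. Hence $\Lambda_{\mathcal G}\gtrsim\sqrt{\log q}$. ∎

## Appendix B. Proofs for Section 3

### B.1 A Common Hard Function

Both main lower bounds use the same mechanism. A *counter* $y\in\mathbb R^N$ sets a *clock* $\tau\in\mathbb R$ and a vector $q$ of *keys*. These switch on *emitters*, which produce a signal $w$. *Detectors* advance the counter when the signal is present.

The construction takes the following data.

- **(T1)** A set $\mathcal S$ with $|\mathcal S|\ge n/8$, and entrywise nonnegative vectors $\delta_1,\dots,\delta_N$ of norm at most one. Put $\bar q_t=\delta_1+\dots+\delta_t$.
- **(T2)** Emitters $E_i(\tau,q,w)$ that are $O(1)$-smooth, vanish at $w=0$ and have bounded $q$-gradients. Their average $\bar E$ satisfies $\|\nabla_w\bar E\|=O(1)$.
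- **(T3)** Matrices $\Pi_{i,t}$, $0\le t<N$, of norm at most two, such that
$$\frac1n\sum_i\|\Pi_{i,t}\nabla_w\bar E(t,q,0)\|\ge c_1:=\frac1{512}\qquad\text{whenever }q\ge\bar q_t.$$

Fix smooth functions, each with bounded first and second derivatives, as follows.

- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,1/3]$ and equals $1$ on $[2/3,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1/4,1/4]$ and has support in $(-1/2,1/2)$.
- $U$ is nonincreasing and bounded below. It vanishes on $[-1/8,1/8]$, and $U'=-1$ on $(-\infty,-1/4]\cup[1/4,3/4]$.
- $\Psi=\pi+2\arctan$, so $\Psi>0$ and $\Psi'\ge1$ on $[-1,1]$.
- $\rho$ is a radial map into the unit ball that is the identity on the ball of radius $1/2$. Its derivative bounds do not depend on the dimension.

**Coupling the counter to the clock and keys.** Define
$$F(y,\tau,q)=\max_{|\alpha|\le1,\ \nu\ge0,\ \|\nu\|\le1}\Big\{\alpha\Big(\sum_t\Phi(y_t)-\tau\Big)+\Big\langle\nu,\sum_t\Phi(y_t)\delta_t-q\Big\rangle\Big\}\ge0.$$
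Each function in the maximum has Hessian norm at most $2\|\Phi''\|_\infty$. Fix a universal $\eta>0$ such that $\eta F$ is $\frac12$-weakly convex and $2\eta\|\Phi'\|_\infty\le1/12$. Let
$$H(a)=\min_{a'}\{\eta F(a')+\tfrac12\|a-a'\|^2\}.$$

We use two standard facts [23]. For a $\frac12$-weakly convex function, the minimizer $a'$ is unique and $2$-Lipschitz in $a$, and $\nabla H(a)=a-a'\in\eta\,\partial F(a')$. The subdifferential of a maximum of smooth functions over a compact parameter set is the convex hull of the active gradients.

Thus $H$ is $3$-smooth. For some pair $(\alpha,\nu)$ that is maximizing at $a'=(y',\tau',q')$,
$$\partial_{y_t}H=\eta\,\Phi'(y_t')(\alpha+\langle\nu,\delta_t\rangle),\qquad \partial_\tau H=-\eta\alpha,\qquad \nabla_qH=-\eta\nu. \tag{8}$$
In particular, $|\partial_{y_t}H|=|y_t-y_t'|\le1/12$.

**The local objectives.** Let $\kappa>0$ be a small universal constant, and set $\vartheta=c_1\kappa/4$. Choose $\zeta\in(0,1/8)$ so that $\zeta\sqrt k\le\kappa^2$ whenever $k$ is the number of keys or the number of rows of some $\Pi_{i,t}$. Let $a_{i,t}(w)$ be the distance from $\Pi_{i,t}\rho(w)$ to the cube $\{\|\cdot\|_\infty\le\zeta\}$. With $y_{N+1}=0$, put
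$$\begin{aligned}\varphi_i={}&\sum_{t=1}^N\big[U(y_t)-\Phi(y_{t+1})\Psi(y_t)\big]+\frac{n\mathbf 1_{\{i\in\mathcal S\}}}{|\mathcal S|}H(y,\tau,q+\zeta\mathbf 1)+\frac12\|w\|^2\\&-\kappa E_i(\tau,q,w)-\kappa^3\sum_{t=0}^{N-1}\chi(\tau-t)\,\Phi\big(a_{i,t}(w)/\vartheta\big)\,\Psi(y_{t+1}).\end{aligned}$$
The summands in the last sum are the detectors.

Finally, we hide the counter and the keys. For a matrix $O$ with orthonormal columns, set
$$(y,q)=R_0\,O^\top\rho(z/R_0),\qquad f_i(\tau,z,w)=\varphi_i(y,\tau,q,w)+\tfrac12(\|z\|-R_0/4)_+^2.$$
The gradients $\nabla_{y,q}\varphi_i$ have a finite common bound $b_0\ge1$. We take $R_0$ to be a large universal multiple of $Nb_0/\kappa^4$.

**Lemma B.1.** Each $f_i$ is $O(1)$-smooth, and $f(0)-\inf f=O(N)$. If $\|\nabla f\|\le\kappa^4$ at a point, then $y_N>3/4$ there.

*Proof.* The first sum in $\varphi_i$ has a tridiagonal Hessian with bounded entries. At most one detector is active for each $\tau$. Squared distance to a convex set is $2$-smooth, so $\Phi(a_{i,t}/\vartheta)$ has gradient $O(1/\kappa)$ and is $O(1/\kappa^2)$-smooth. Hence $\varphi_i$ is $O(1)$-smooth. So is $f_i$, because the second derivative of the squashing map contributes only $O(b_0/R_0)$. Also, $f(0)=0$ and $|\bar E|\lesssim\|w\|$, which gives the gap bound.

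Suppose $\|\nabla f\|\le\kappa^4$ and $y_N\le3/4$, and let $\varphi=\frac1n\sum_i\varphi_i$. The constants below do not depend on $\kappa$.

The $z$-gradient gives $(\|z\|-R_0/4)_+\lesssim b_0$. Thus $\|z\|<R_0/2$, where the squashing map is the identity. For some $0\le\lambda\le\kappa^4/N$ we obtain
$$\|\nabla_{y,q}\varphi+\lambda(y,q)\|\le\kappa^4. \tag{9}$$
In particular, $\partial_{y_t}\varphi\ge-2\kappa^4$ whenever $y_t\le1$.

*The counter.* Dropping nonpositive terms gives
$$\partial_{y_t}\varphi\le U'(y_t)-\Phi(y_{t+1})\Psi'(y_t)+1/12.$$
So each $y_t$ lies in $(-1/4,1/4)$ or in $(3/4,\infty)$, and a coordinate of the first kind is never followed by one of the second kind. Let $t<N$ be the number of coordinates of the second kind. Then $\Phi(y_j')=\mathbf 1_{\{j\le t\}}$ for all $j$, and $\nabla_yH=0$.

*The clock and keys.* The $w$-gradient gives
$$w=\kappa\nabla_w\bar E+O(\kappa^2)=O(\kappa). \tag{10}$$
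Since $\bar E$ vanishes at $w=0$, smoothness gives $\nabla_{\tau,q}\bar E=O(\kappa)$. The $\tau$-gradient, (8) and (9) now yield $\alpha=O(\kappa^2)$ and $\eta\nu=\lambda q+O(\kappa^2)$.

We have $q'=q+\zeta\mathbf 1+\eta\nu$. Maximality of $\nu$ gives
$$\langle\nu,q\rangle\le\langle\nu,q'\rangle\le\langle\nu,\bar q_t\rangle\le N.$$
Therefore $\eta\|\nu\|^2\le\kappa^4+O(\kappa^2)\|\nu\|$, and so $\nu=O(\kappa^2)$.

A maximizer with $|\alpha|<1$ and $\|\nu\|<1$ forces $\tau'=t$ and $q'\ge\bar q_t$. Moreover, $(\tau,q)=(t,q')+O(\kappa^2)$.

*The signal.* By (10), $w=\kappa g+O(\kappa^2)$ with $g=\nabla_w\bar E(t,q',0)$, and $\rho(w)=w$. The numbers $\|\Pi_{i,t}g\|$ are $O(1)$ and have mean at least $c_1$. A constant fraction of them are therefore at least $c_1/2$. For those agents $a_{i,t}(w)\ge\vartheta$.

Since $\chi(\tau-t)=1$, we get $\partial_{y_{t+1}}\varphi\le-c\kappa^3$ for a universal $c>0$. This contradicts (9) when $\kappa$ is small. ∎

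**Scaling.** Let $C_2$ bound both implied constants in Lemma B.1, and let $a=4\varepsilon/\kappa^4$. Replace $f_i(x)$ by $(C_2a^2/L)\,f_i(Lx/(C_2a))$, and take
$$N=\lfloor\Delta L/(C_2a)^2\rfloor\asymp\Delta L/\varepsilon^2.$$
The last relation holds for large $C_0$. Assumption 1.1 is then satisfied, and $\|\nabla f\|>4\varepsilon$ wherever $y_N\le3/4$. An unscaled oracle variance of a sufficiently small constant times $Bs$ satisfies Assumption 1.2. We continue in unscaled variables.

### B.2 Hiding Coordinates from Arbitrary Algorithms

Give each counter coordinate and each key its own block $\mathbb R^m$ of $z$. Let its column of $O$ be an independent uniform unit vector in that block. We will let $m\to\infty$, while $\zeta$ and $R_0$ stay fixed.

Call the scalars $y_t$, $q_c$ and the entries of $\Pi_{i,t}\rho(w)$ *probes*. For each agent $i$ and round $T$, a deterministic *schedule* declares some probes *dormant*, subject to three rules.

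- **(S1)** A counter coordinate or key that is dormant at $(i,T)$ is dormant at $(j,T')$ whenever $T'+d(j,i)\le T$.
- **(S2)** If $y_t$ is dormant, so are all later counter coordinates and all entries of $\Pi_{i,t-1}\rho(w)$.
- **(S3)** If $i\in\mathcal S$ and $q_c$ is dormant, so is each $y_t$ with $(\delta_t)_c>0$.

A query is *quiet* if all its dormant probes have absolute value below $\zeta$. When $\Pi_{i,t}$ has a single row, we allow that probe the threshold $\vartheta/3$ instead. In both constructions below, emitters depend on keys only through gates that vanish for $|q_c|<\zeta$.

On the open set of quiet queries, $\varphi_i$ does not depend on the dormant probes. For the first sum and the detectors, this follows from (S2) and the flat regions of $U$, $\Phi$ and the distance to the cube. For $H$, use (8). A dormant $y_t$ has $\Phi(y_t')=\Phi'(y_t')=0$. A dormant key has $q_c'>0$, while $\sum_t\Phi(y_t')(\delta_t)_c=0$ by (S3), so $\nu_c=0$.

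Define the *ideal oracle* by replacing dormant probes with zero before differentiating. It agrees with the true oracle on quiet queries. Run an algorithm against both oracles with the same randomness, and treat its outputs after $T$ rounds as queries in round $T+1$. If every query of the ideal run is quiet, the two runs coincide by induction.

In the ideal run, (S1) makes each query independent of the direction of any dormant counter coordinate or key. Such a probe has second moment at most $R_0^2/m$. The numbers of queries and probes do not depend on $m$, so a union bound controls all of these probes.

**Lemma B.2.** Suppose that, with probability tending to one as $m\to\infty$, conditions (T1)–(T3) hold and all dormant detector probes in the ideal run are below their thresholds. If $y_N$ is dormant for every agent in round $T+1$, then $\mathsf T_\varepsilon>T$.

*Proof.* By the preceding discussion, with probability tending to one the instance is admissible and all true outputs have $y_N<\zeta$. Hence some fixed admissible instance has this property with probability at least $1/2$. On its scaled version, the expected gradient norm is at least $2\varepsilon$. ∎

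### B.3 Proof of Theorem 3.2(a) and (b)

For (a), choose agents with $d(j,i)=D$. Give every agent the function $Lx^2/2$ on $\mathbb R$, and add $\pm2n\varepsilon x$ to $f_j$. After fewer than $D$ rounds, the output of $i$ does not depend on the sign. Its gradient norm $|Lx\pm2\varepsilon|$, averaged over the two signs, is at least $2\varepsilon$.

For (b), let $r=R_{\mathcal G}(s)-1$ and $r'=\lfloor c_3r\rfloor$, where $c_3\in(0,1)$ is a small universal constant. Assume first that $r'\ge1$, and take $u_j,v_i$ from Lemma 2.4.

**The instance.** Let $\Gamma_0,\dots,\Gamma_{N-1}$ be independent $m\times2n$ matrices with independent $\mathcal N(0,1/m)$ entries. Let $\mathcal S=[n]$, let $\delta_t$ be the $t$-th standard basis vector, and set
$$E_i=\sum_{t=0}^{N-1}\chi(\tau-t)\Phi(q_t)\langle\Gamma_tu_i,\rho(w)\rangle,\qquad \Pi_{i,t}=(\Gamma_tv_i)^\top.$$
Here $\Phi(q_0)$ stands for $1$. With probability tending to one, $\|\Gamma_t^\top\Gamma_t-I\|_2\le1/512$ for all $t$. Conditions (T1)–(T3) then hold.

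At each call, the oracle returns the gradient of $f_i$ with every $\Gamma_tu_i$ replaced by $\Gamma_tu_i+\xi_t$. The vectors $\xi_t\sim\mathcal N(0,\varsigma^2I/m)$ are fresh and independent. This oracle is unbiased. Its variance is $O(\varsigma^2)$, because only one emitter term is active at any point. Thus $\varsigma^2=c_2Bs$ is admissible for a small universal $c_2$.

**The schedule.** Declare $y_t$ and $q_t$ dormant through round $tr'$, and the probe of detector $t$ dormant through round $(t+1)r'$. Rules (S1)–(S3) hold.

Consider an ideal query by $i$ while detector $t$ is dormant. Emitter $t$ is absent through round $tr'$. So the query depends on $\Gamma_t$ only through at most $r'B$ observations $\Gamma_tu_j+\xi$ from each agent $j$ with $d(j,i)<r'$. We may reveal all $r'B$ observations for each such agent.

Let $\Sigma$ be the Gram matrix of the vectors $u_j$, listed once per observation. Let $k$ be the corresponding vector of inner products $\langle v_i,u_j\rangle$. Gaussian conditioning, applied row by row, gives $\Gamma_tv_i=X+Y$. Here $Y$ is centered, independent of the query, and has covariance at most $I/m$. Also $X\sim\mathcal N(0,\beta I/m)$, where
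$$\beta=k^\top(\Sigma+\varsigma^2I)^{-1}k\le\frac{\|k\|^2}{\varsigma^2}\le\frac{r'B\cdot1024s/r}{c_2Bs}\le\frac{1024c_3}{c_2}.$$
If $s=0$, then $k=0$ and we take $\beta=0$.

The probe is at most $\|X\|+|\langle Y,\rho(w)\rangle|$ in absolute value, and this bound tends to $\sqrt\beta$ in probability. Choose $c_3$ so that $\sqrt\beta\le\vartheta/4$. Lemma B.2 gives $\mathsf T_\varepsilon\ge Nr'\gtrsim NR_{\mathcal G}(s)$.

If $\lfloor c_3r\rfloor=0$, then $R_{\mathcal G}(s)=O(1)$. Use the same construction with $r'=1$ and no noise. Take scalars $u_i=\mathbf 1_{\{i\le n/2\}}$ and $v_i=1-u_i$. The product of their means is at least $2/9$. Only $j=i$ has $d(j,i)<1$, so $k=0$. Hence $\mathsf T_\varepsilon\ge N$. ∎

### B.4 Proof of Theorem 3.2(c)

By (b), we may assume $\Lambda_{\mathcal G}\ge2$. Choose a set $\mathcal S$ and a full family $\mathcal I$ attaining $\Lambda_{\mathcal G}$, and use the layers of $h=h^{\mathcal S}$. Choose numbers $0<p_I\le4^{1-|I|}$ with $\sum_Ip_I=1$.

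Let $\varrho$ be the power of two in $(\Lambda_{\mathcal G}/4,\Lambda_{\mathcal G}/2]$. Delete from each window the scales with $2^k<\varrho$. Their weights sum to at most $\varrho$, so each shortened window still has $\omega(I)\ge\varrho$. For $k\in I$, put
$$m_k=2^k/\varrho,\qquad m_I=m_{\min I},\qquad a_k=\frac{\sqrt{p_I}\,\varrho\,\omega_k}{\omega(I)^2},\qquad b_k=a_km_k.$$
The numbers $m_k$ are integers, and $m_I$ divides $m_k$. Direct substitution gives
$$\sum_{k\in I}a_k^2\le p_I,\qquad \sum_{k\in I}\mu_kb_k=\sqrt{p_I},\qquad b_k\le2^{1-|I|}m_k\le m_I. \tag{11}$$

**The instance.** For each retained $k$ with $\omega_k>0$, introduce keys $q_{k,e}$, $1\le e\le N$. Set $(\delta_t)_{k,e}=a_k$ if $(e-1)m_k<t\le em_k$, and $0$ otherwise. Then (T1) follows from (11).

For $I\in\mathcal I$ and $0\le j\le(N-1)/m_I$, introduce a signal $w_{I,j}=\langle\theta_{I,j},w\rangle$. The $\theta_{I,j}$ are independent uniform unit vectors in separate $m$-dimensional blocks of $w$. For $i\in A_k$ with $k\in I$, define
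$$E_i=b_k^2\sum_j\chi\Big(\frac{\tau/m_I-j}4\Big)\,\Phi\Big(\frac{q_{k,e(j)}}{b_k}\Big)\sin\Big(\frac{w_{I,j}}{b_k}\Big),\qquad e(j)=\Big\lfloor\frac{jm_I}{m_k}\Big\rfloor.$$
The gate $\Phi$ is replaced by $1$ when $e(j)=0$. All other agents have $E_i=0$. The oracle is exact.

At most four summands are active at any point. Their second derivatives are $O(1)$ because $b_k\le m_I$; this is the step that requires the constraint $p_I\le4^{1-|I|}$. By (11), $|\partial_{w_{I,j}}\bar E|\le\sqrt{p_I}$, so $\|\nabla_w\bar E\|\le2$. This proves (T2).

Let $\Pi_{i,t}$ have the rows $\theta_{I,\lfloor t/m_I\rfloor}^\top$, $I\in\mathcal I$. Suppose $\tau=t$, $q\ge\bar q_t$ and $w=0$. For $j=\lfloor t/m_I\rfloor$ we have $e(j)m_k\le t$, so the corresponding gate and clock factor both equal one. Thus $\partial_{w_{I,j}}\bar E=\sqrt{p_I}$ and $\|\Pi_{i,t}\nabla_w\bar E\|=1$. This proves (T3).

**The schedule.** Give $y_t$ the label $t$, the signal $(I,j)$ the label $(j+1)m_I$, and the key $(k,e)$ the label $(e-1)m_k$. At $(i,T)$, an object with label $\ell$ is dormant if
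$$\begin{aligned}\varrho\ell&>2\big(T+D+d(i,\mathcal S)\big)&&\text{for counter coordinates and signals},\\ \varrho\ell&>2\big(T+D-d(\mathcal S,i)\big)&&\text{for keys}.\end{aligned}$$
The triangle inequality gives (S1), and also its analogue for signals. The signals read by detector $t-1$ have labels at least $t$, which gives (S2). The two thresholds agree on $\mathcal S$, which gives (S3).

Suppose signal $(I,j)$ is dormant at an agent $i\in A_k$ with $k\in I$. Its label is at most $(e(j)+1)m_k$. Since $\varrho m_k=2^k\le2D$, dormancy rules out $e(j)=0$. The signal's label exceeds that of its key by at most $2m_k$. Moreover,
$$2\varrho m_k\le2h_i=2\big(d(i,\mathcal S)+d(\mathcal S,i)\big),$$
which is the gap between the two thresholds. Its key is therefore dormant too, and the emitter term vanishes in the ideal oracle.

Consequently, no ideal response involves the direction of a signal that is dormant at that call. Each ideal query is independent of the directions of its dormant signals, so their detector probes have second moment at most $1/m$.

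The coordinate $y_N$ is dormant for every agent in round $T+1$ if $\varrho N>2(T+1+2D)$. Lemma B.2 yields $\mathsf T_\varepsilon+1+2D\ge\varrho N/2$, which proves (c). ∎

### B.5 Proof of Corollary 3.3

Suppose $\mathsf T_\varepsilon\le AT_c$, and let $r=R_{\mathcal G}(s)$. Theorem 3.1 gives $r+\Lambda_{\mathcal G}\le A's/n$ with $A'\asymp A$. The pair $(C,W)$ in Definition 2.2 then has $\|W\|_F^2\le A'$.

Put $\delta=1/(16A')$. Let $X$ be the set of $i\in C$ for which fewer than $\delta n$ agents satisfy $d(j,i)\le r$. If $|X|\ge|C|/4$, then
$$\tfrac78|X|\le\mathbf 1_X^\top W\mathbf 1_C\le\sqrt{A'\delta n|X|},$$
which contradicts $|X|\ge n/8$. The same argument applies to $W^\top$. Hence some agent $o$ has both an inward and an outward ball of radius $r$ containing at least $\delta n$ agents.

By (3), if $|\mathcal S|\ge n/8$, the fraction of agents with $h_i^{\mathcal S}>t$ is at most $4\Lambda_{\mathcal G}/t$. Take $t=5\Lambda_{\mathcal G}/\delta$. For any set $Y$ of size at least $\delta n$, fewer than $n/8$ agents $j$ have $d(Y,j)>t$. Otherwise they would form a set $\mathcal S$ with $h^{\mathcal S}>t$ on all of $Y$. The same holds for $d(j,Y)>t$.

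Apply this to the two balls. At least $3n/4$ agents have round-trip distance at most $2r+2t$ from $o$, so $K_{\mathcal G}\lesssim A^2s/n$. The first claim follows because $T_c=(s/n)^2\,n\Delta L/\sigma^2$.

For the converse, the hypothesis gives $K_{\mathcal G}\le s/n$ and $D\le T_c$. Apply Theorem 4.1 with $T$ a large constant multiple of $T_c$, and broadcast a uniformly chosen iterate. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $g=Q[x]$ and $R=\lceil K_{\mathcal G}\rceil$. All query points in $\bar G^t$ are determined by $\bar G^0,\dots,\bar G^{t-1}$. Hence $\bar G^t-g^t$ is a martingale difference with second moment at most $3\sigma^2/n$. For $0\le k\le R$,
$$\|x-\mathsf Z^kx\|_T\le b:=\gamma\big(R\|g\|_T+\sigma\sqrt{3R/n}\big).$$
The smoothed sequence $\tilde x=R^{-1}\sum_{k<R}\mathsf Z^kx$ therefore satisfies $\|x-\tilde x\|_T\le b$ and $\|(1-\mathsf Z)\tilde x\|_T\le b/R$.

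Let $\mathcal S$ be the round-trip ball of radius $r_{\mathcal G}$ around $o$. Then $|\mathcal S|\ge n/8$ and $d_i\le h_i^{\mathcal S}+2r_{\mathcal G}$. Apply Lemma 5.1 to $\tilde x$, and return to $x$ using (7) and smoothness. This gives $\|g-\nabla f(x)\|_T\lesssim Lb$.

Sum the smoothness inequality over the iterations, using $2\langle\nabla f,g\rangle=\|\nabla f\|^2+\|g\|^2-\|g-\nabla f\|^2$. We obtain
$$\|\nabla f(x)\|_T^2\le\frac{2\Delta}{\gamma T}-(1-\gamma L)\|g\|_T^2+O(\gamma^2L^2)\Big(R^2\|g\|_T^2+\frac{R\sigma^2}n\Big)+\frac{3\gamma L\sigma^2}n.$$
For small $c$, the right side is at most $2\Delta/(\gamma T)+O(\gamma L\sigma^2/n)$. Substituting $\gamma$ proves the theorem. ∎

### C.2 Proof of Theorem 4.2

*Feasibility.* Sampling $G_i^t$ requires $x_i$ through step $t-d_i$. This is available at the start of slot $t-d_i+\ell_i=t-\ell_i'$.

In (6), the value $G_j^{t-l}$ has $l+\ell_i+\ell_j'-\frac12$ slots to travel to $i$. If $(P_l)_{ij}\ne0$, Lemma 2.3 gives
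$$d(j,i)\le(l+\ell_i+\ell_j'+2)R\le6R\big(l+\ell_i+\ell_j'-\tfrac12\big).$$
So all inputs arrive in time. The total number of rounds is $O(M(RN+D))$.

*Accuracy.* The average of the sampling errors at one step has second moment at most $3\sigma^2/(nMRB)\le6\varepsilon^2/M$, by (4). We also have $d_i\le h_i^{\mathcal S}/R$ and $\Lambda(h^{\mathcal S})\le R$. Inequality (7) and Lemmas 5.1 and 5.2 now give
$$\|\bar G-\nabla f(x)\|_N\lesssim\gamma L\|\bar G\|_N+\varepsilon/\sqrt M.$$
Since $x^{t+1}=x^t-\gamma\bar G^t$, smoothness yields
$$\|\nabla f(x)\|_N^2\le\frac{2\Delta}{\gamma N}-(1-\gamma L)\|\bar G\|_N^2+\|\bar G-\nabla f(x)\|_N^2.$$
For small $c$, this is at most $\varepsilon^2/2+O(\varepsilon^2/M)$. Take $M$ large. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Lemma 5.1

It suffices to treat a deterministic sequence. Set $x^t=x^{N-1}$ for $t\ge N$, which changes neither side of the claim. In this proof, sequence norms are those of $\ell^2(\mathbb Z)$. Let $v=\|(1-\mathsf Z)x\|$ and $\Lambda=\Lambda(h)$.

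The prediction errors $e_i=\nabla f_i(\hat x_i)-\nabla f_i(x)$ have finite support, and
$$\hat x_i=x-(1-\mathsf Z^{d_i})^2x,\qquad Q_i[x]-\nabla f_i(x)=(1-\mathsf Z^{d_i})e_i.$$
Smoothness gives
$$\|e_i\|\le L\|(1-\mathsf Z^{d_i})^2x\|\le2Ld_iv,\qquad \|(1-\mathsf Z)e_i\|\le4Lv. \tag{12}$$
Agents with $h_i\le r$ thus contribute at most $8L\theta rv$ to the averaged error. Remove them from the sums below. Every remaining $i\in A_k$ has $d_i\le4\theta2^k$.

*Step 1: a square-function bound.* Let $\hat v(\beta)$, $|\beta|\le\pi$, be the Fourier transform of $(1-\mathsf Z)x$. Define
$$\phi_k(\beta)=\min\{\theta2^k|\beta|,\ (\theta2^k|\beta|)^{-1}\},\qquad a_k^2=\frac1{2\pi}\int_{-\pi}^{\pi}\phi_k(\beta)^2\|\hat v(\beta)\|^2\,d\beta.$$
Two geometric series give $\sum_k\phi_k^2\lesssim1$, so $\sum_ka_k^2\lesssim v^2$. For $d\le4\theta2^k$,
$$\frac{|1-e^{\mathrm id\beta}|^2}{|1-e^{\mathrm i\beta}|}\lesssim\frac{\min\{d^2\beta^2,1\}}{|\beta|}\lesssim\theta2^k\phi_k(\beta).$$
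Parseval's identity and (12) imply
$$\|e_i\|\lesssim L\theta2^ka_k\qquad(i\in A_k). \tag{13}$$

*Step 2: grouping the scales.* Scan the scales from $0$ to the last nonempty one. Close the current window as soon as its strength exceeds $\Lambda$. This produces consecutive windows $I_1,\dots,I_q$, the last of which may be unfinished.

Since each $\omega_k\le\Lambda$, every window has $\omega(I_j)^2\le2\Lambda^2$. The closed windows cannot form a full family, by the definition of $\Lambda$. Hence
$$\sum_{j<q}4^{-|I_j|}\le\tfrac14. \tag{14}$$

Put $\alpha_j^2=\sum_{k\in I_j}a_k^2$ and
$$Y_j=\frac1n\sum_{k\in I_j}\sum_{i\in A_k}\sum_{l=0}^{d_i-1}\mathsf Z^le_i,\qquad X_j=(1-\mathsf Z)Y_j=\frac1n\sum_{k\in I_j}\sum_{i\in A_k}(1-\mathsf Z^{d_i})e_i.$$
We must bound $\|\sum_jX_j\|$. By (13) and Cauchy–Schwarz,
$$\|X_j\|\lesssim L\theta\Lambda\alpha_j,\qquad \|Y_j\|\lesssim L\theta^2\Lambda\alpha_j2^{\max I_j}. \tag{15}$$

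*Step 3: almost orthogonality.* By (15), the diagonal and adjacent terms in $\|\sum_jX_j\|^2$ total $O(L^2\theta^2\Lambda^2v^2)$.

For $j\le q-2$, let $X_j'=\sum_{l\ge j+2}X_l$. From (12) and $\mu_k\le\Lambda2^{-k}$,
$$\|(1-\mathsf Z)X_j'\|\lesssim L\Lambda v\,2^{-\min I_{j+2}}.$$
Summation by parts and (15) give
$$|\langle X_j,X_j'\rangle|\le\|Y_j\|\,\|(1-\mathsf Z)X_j'\|\lesssim L^2\theta^2\Lambda^2v\,\alpha_j2^{-|I_{j+1}|}.$$
Finally, Cauchy–Schwarz and (14) give $\sum_{j\le q-2}\alpha_j2^{-|I_{j+1}|}\lesssim v$. Therefore $\|\sum_jX_j\|\lesssim L\theta\Lambda v$. ∎

### D.2 Proof of Lemma 5.2

Let $\mathcal E=\|(x_i-x)_i\|_N$. It is finite by induction on $t$, since the gradients are Lipschitz. Replacing each $P_l$ by $J$ in (6) gives exactly $x^t$. Hence
$$x_i^t-x^t=-\gamma\sum_{l=1}^{t-1}l\,\big[(P_l-J)(G^{t-l}-G^{t-l-1})\big]_i. \tag{16}$$

Write $G_i=Q_i[x_i]+\xi_i$. By (7),
$$\big\|\big((1-\mathsf Z)Q_i[x_i]\big)_i\big\|_N\le7L\big(\gamma\|\bar G\|_N+2\mathcal E\big).$$

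The errors of distinct oracle calls are orthogonal in expectation, as one sees by conditioning on everything preceding the later call. Thus $\mathbb E\|\xi_i^t\|^2\le3s\varepsilon^2/(MR)$, and Lemma 2.3 gives
$$\|(P_l-J)\xi\|_N^2\le\frac{\|P_l-J\|_F^2}n\cdot\frac{3s\varepsilon^2}{MR}\lesssim16^{-l}\frac{\varepsilon^2}M.$$

Apply the triangle inequality to (16), and use $\sum_ll4^{-l}<\infty$. This yields
$$\mathcal E\lesssim\gamma L\big(\gamma\|\bar G\|_N+\mathcal E\big)+\gamma\varepsilon/\sqrt M.$$
For small $\gamma L$, absorb the $\mathcal E$ term on the right and multiply by $L$. ∎
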